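# Which agents synchronize for every monotone signal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a finite, connected, simple undirected graph, each tracking the average of a common non-decreasing Lipschitz signal of its neighbors' states. Agents with the same neighbors are known to synchronize whatever the signal. We determine all pairs with this property. In a complete multipartite graph every pair has it. In any other graph, two agents have it exactly when their neighborhoods coincide, or when they are exchanged by an involutive automorphism that swaps the sides of an induced complete bipartite subgraph and fixes all other agents. These pairs synchronize at an exponential rate independent of the signal. All other pairs disagree at one exponentially stable equilibrium of one smooth signal. Its Lipschitz constant is at most linear in the maximum degree, and this order is optimal. We also compute, for every pair, the critical Lipschitz constant above which synchronization can fail.

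**Index Terms.** Multi-agent systems, nonlinear consensus, partial synchronization, balanced partitions.

## I. INTRODUCTION

Agents in a network often observe a distorted version of their neighbors' states. Quantized messages [3] and saturating responses [4], [5] can both destroy consensus on a connected graph. When the distortion is unknown, one would like to know which agreements the graph guarantees by itself.

Couthures, Varma, Lasaulce and Morărescu [1] model the distortion by an arbitrary non-decreasing Lipschitz signal. They prove that two agents with the same neighbors, apart from each other, synchronize for every signal [1, Prop. 5]. A sequel with Bainier [2] shows that all equilibria are synchronized when $L\lambda_2<1$, and that this threshold is sharp. Here $L$ is the Lipschitz constant and $\lambda_2$ is the second largest eigenvalue of the normalized adjacency matrix. By Smith's theorem [6], the condition holds for all $L$ exactly on complete multipartite graphs. Above the threshold, [2] bounds the disagreement within a cluster by input-to-state estimates. These results do not decide whether two given agents must agree.

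In the wider theory of cluster synchronization, balanced partitions describe the invariant patterns of agreement [7], [8]. Contraction gives sufficient conditions for such a pattern to attract [9], and Laplacian eigenvectors predict, under an approximation, the order in which clusters form [10]. We are not aware of an earlier necessary and sufficient condition for a given pair to synchronize globally for every monotone signal.

This paper gives such a condition for the model of [1] on connected simple undirected graphs. Its contributions are the following.

1. We classify the pairs that synchronize for every signal. The list contains one new family, the *mirror pairs*, whose two members may listen to many different agents. Every pair in the list satisfies $|x_i(t)-x_j(t)|\le 4N^2e^{-t}$, where $N$ is the number of agents.
2. For each $K>0$, we determine the pairs that synchronize for all signals with Lipschitz constant below $K$. One stable equilibrium separates all the other pairs. This gives a threshold for each pair, and the threshold of [2] is the smallest of them.
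3. We show that a pair that synchronizes for all signals with Lipschitz constant below $500\Delta$, where $\Delta$ is the maximum degree, synchronizes for every signal. No sublinear function of $\Delta$ has this property.

Section II states the problem and defines mirror pairs. Section III-A proves that the listed pairs synchronize, and Section III-B treats signals with a bounded Lipschitz constant. Section III-C contains the graph-theoretic argument, and Section III-D assembles the classification. Section IV concludes.

**Notation.** The canonical basis vectors are $\mathbf e_i$, and $\mathbf 1_X$ is the indicator vector of a set $X$. We write $|u|$ for the Euclidean norm of a vector and $|X|$ for the cardinality of a set. The *level partition* of a vector groups together the indices at which its entries are equal.

## II. PROBLEM FORMULATION

Let $\mathcal G$ be a connected simple undirected graph on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. It has adjacency matrix $A=(a_{ij})$, neighborhoods $\mathcal N_i$, degrees $d_i$ and maximum degree $\Delta$. Put $D=\operatorname{diag}(d_i)$ and $P=D^{-1}A$. The matrix $P$ is self-adjoint for the inner product $\langle u,v\rangle=u^\top Dv$. For $C\subset\mathcal V$, let $d_i(C)=|\mathcal N_i\cap C|$ and $\operatorname{vol}(C)=\sum_{i\in C}d_i$.

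A *signal* is a non-decreasing Lipschitz function $s:[-1,1]\to[-1,1]$, applied to vectors entrywise. Its *gain* is its smallest Lipschitz constant. The states obey

$$\dot x=Ps(x)-x, \tag{1}$$

which leaves $\mathcal X=[-1,1]^N$ forward invariant [1, Prop. 1]. Agents $i$ and $j$ *synchronize* along a solution if $x_i(t)-x_j(t)\to0$. We ask which pairs do so for every signal and every initial state in $\mathcal X$.

A graph is *complete multipartite* if its vertices can be divided into parts so that two vertices are adjacent exactly when they lie in different parts. The answer involves two further notions.

**Definition 1.** Agents $i,j$ are *twins* if $\mathcal N_i=\mathcal N_j$. The twin class of $i$, which includes $i$, is denoted by $[i]$.

Agents $i,j$ form a *mirror pair* if there are disjoint sets $X\ni i$ and $Y\ni j$ and a bijection $\sigma:X\to Y$ with $\sigma(i)=j$ such that:

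- $X\cup Y$ induces the complete bipartite graph with sides $X$ and $Y$;
- each $l\in X$ has the same neighbors outside $X\cup Y$ as $\sigma(l)$.

Given the first condition, the second says that exchanging each $l$ with $\sigma(l)$ is an automorphism of $\mathcal G$. Together, the two conditions are equivalent to

$$A(\mathbf e_l-\mathbf e_{\sigma(l)})=\mathbf 1_Y-\mathbf 1_X\qquad\text{for all } l\in X. \tag{2}$$

In particular, $X=\mathcal N_j\setminus\mathcal N_i$ and $Y=\mathcal N_i\setminus\mathcal N_j$.

**Remark 1.** The pairs covered by [1, Prop. 5] are the twins and the mirror pairs with $|X|=1$. A graph with no such pair is obtained by joining two cliques of size $n\ge3$ by a perfect matching $i\mapsto i'$. Nevertheless, any two agents $i,j$ of the same clique form a mirror pair, with $X=\{i,j'\}$ and $Y=\{j,i'\}$.

## III. ANALYSIS

We first show that the pairs just described always synchronize. For the converse, we identify the agreements that survive all signals of gain below $K$, and then describe them when $K=500\Delta$.

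### A. Synchronization at a rate independent of the signal

The next result uses only the fact that a signal preserves order.

**Proposition 1.** Let $x:[0,\infty)\to\mathcal X$ be locally absolutely continuous and let $y$ be bounded and measurable. Suppose that, for almost every $t$,

$$\dot x=Py-x,\qquad x_k>x_l\ \Rightarrow\ y_k\ge y_l\quad\text{for all }k,l. \tag{3}$$

If $i,j$ are twins or a mirror pair, or if $\mathcal G$ is complete multipartite, then $|x_i(t)-x_j(t)|\le4N^2e^{-t}$ for all $t\ge0$.

*Proof.* For twins, $x_i-x_j$ equals $e^{-t}$ times its initial value.

For a mirror pair, we have $d_l=d_{\sigma(l)}$ for $l\in X$. Set $\zeta_l=e^td_l(x_l-x_{\sigma(l)})$. By (2),

$$\dot\zeta_l=-e^t\sum_{k\in X}(y_k-y_{\sigma(k)}).$$

The right side does not depend on $l$. Since $|\zeta_l(0)|\le2\Delta$, it follows that $|\zeta_l-\zeta_i|\le4\Delta$ at all times. Whenever $\zeta_i>4\Delta$, all $\zeta_k$ are therefore positive, and (3) gives $\dot\zeta_i\le0$. The case $\zeta_i<-4\Delta$ is symmetric. Hence $|\zeta_i|\le4\Delta$, which implies the bound.

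Now let $\mathcal G$ be complete multipartite with parts $T_1,\dots,T_m$. Put $w_a=N-|T_a|$ and $W=\sum_aw_a\le N^2-N$. Let $\bar y$ be the arithmetic mean of the entries of $y$. Define $c$ and $\zeta_a$, with zero initial values, by

$$\dot c=\bar y-c,\qquad w_a\dot\zeta_a=-e^t\sum_{k\in T_a}(y_k-\bar y).$$

Then $\sum_aw_a\zeta_a=0$, and $x_k=c+e^{-t}(x_k(0)+\zeta_a)$ for $k\in T_a$. For $U\subset\{1,\dots,m\}$, put $w(U)=\sum_{a\in U}w_a$ and

$$F_U=\sum_{a\in U}w_a\zeta_a-2w(U)\big(W-w(U)\big).$$

Suppose that $U$ maximizes $F_U$ at some time, and let $a\in U$ and $b\notin U$. Comparing $U$ with $U\setminus\{a\}$ and with $U\cup\{b\}$ gives

$$\zeta_a\ge2\big(W-2w(U)+w_a\big),\qquad \zeta_b\le2\big(W-2w(U)-w_b\big).$$

Thus $\zeta_a-\zeta_b\ge4$, so the agents in the parts indexed by $U$ have larger states than all other agents. By (3), $\dot F_U\le0$. This also holds if $U$ is empty or contains all indices.

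Almost everywhere, the derivative of $\max_UF_U$ is that of a maximizer. Hence $\max_UF_U$ never exceeds its initial value $0$. Taking $U=\{a\}$ and its complement gives $|\zeta_a|\le2W$. Therefore $|x_i-x_j|\le(4W+2)e^{-t}\le4N^2e^{-t}$. ∎

**Remark 2.** Condition (3) also covers common monotone signals that vary in time, and Krasovskii solutions for discontinuous non-decreasing quantizers.

### B. Synchronization under a bound on the gain

For a partition $\pi$ of $\mathcal V$, let $\mathcal S_\pi$ be the space of vectors that are constant on its cells. The partition is *balanced* if $P\mathcal S_\pi\subset\mathcal S_\pi$. Equivalently, there are numbers $p_{CC'}$ such that

$$d_i(C')=p_{CC'}\,d_i\qquad\text{for all cells } C,C'\text{ and all } i\in C. \tag{4}$$

Agents in the same cell need not have the same degree.

**Definition 2.** For $K>0$, let $\pi_K$ be the coarsest balanced partition such that every eigenvector of $P$ with eigenvalue greater than $1/K$ is constant on its cells.

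This partition exists and is found by the usual refinement procedure (see, e.g., [11]). Start by grouping the agents on which all these eigenvectors agree. Then repeatedly split each cell according to the values $d_i(C')/d_i$, where $C'$ ranges over the current cells. After at most $N-1$ rounds the partition is balanced. By induction, any balanced partition that refines the initial one refines all the later ones.

**Theorem 1.** Let $K>0$.

1. There is a constant $\kappa=\kappa(\mathcal G,K)$ such that, for every $L$-Lipschitz signal with $0<L<K$, every solution of (1) in $\mathcal X$ satisfies
$$|x_i(t)-x_j(t)|\le\kappa e^{-(1-L/K)t}$$
whenever $i,j$ lie in the same cell of $\pi_K$.
2. There is a $C^\infty$ signal of gain less than $K$ for which (1) has a locally exponentially stable equilibrium in $(-1,1)^N$ whose level partition is exactly $\pi_K$.

*Proof.* 1) Let $Q$ be the projection onto $\mathcal S_{\pi_K}^\perp$, with orthogonality taken in $\langle\cdot,\cdot\rangle$. It commutes with $P$. Thus $\xi=Qx$ and $\omega=Qs(x)$ satisfy $\dot\xi=-\xi+P\omega$. For all vectors $u,v$,

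$$\langle Qu,Qv\rangle=\sum_{C\in\pi_K}\frac1{2\operatorname{vol}(C)}\sum_{k,l\in C}d_kd_l(u_k-u_l)(v_k-v_l).$$

Since $s$ is non-decreasing and $L$-Lipschitz, this gives $\langle\xi,\omega\rangle\ge\langle\omega,\omega\rangle/L$.

Expand $\xi$ and $\omega$ in an orthonormal eigenbasis of $P$ on $\mathcal S_{\pi_K}^\perp$. By Definition 2, the eigenvalues $\mu_n$ are at most $b=1/K$. Adapting the spectral weights of Centorrino et al. [12], put

$$h_n=\big(\sqrt b+\sqrt{b-\mu_n}\big)^{-2},\qquad V=\tfrac12\sum_nh_n\xi_n^2 .$$

These weights satisfy $h_n\mu_n=2\sqrt{bh_n}-1$. Hence

$$\dot V\le-2V+\sum_n\Big(2\sqrt{bh_n}\,\xi_n\omega_n-\frac{\omega_n^2}{L}\Big)\le-2(1-Lb)V.$$

The claim follows because $V$ is positive definite in $\xi$ and bounded on $\mathcal X$.

2) Call $y\in\mathbb R^N$ *admissible* if, with $x=Py$, every pair $i,j$ satisfies either $y_i=y_j$ or

$$x_i\ne x_j\quad\text{and}\quad0<\frac{y_i-y_j}{x_i-x_j}<K. \tag{5}$$

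The zero vector is admissible. Choose an admissible $y$ for which $x=Py$ has as many distinct entries as possible, and let $\pi$ be the level partition of $x$. Then $y\in\mathcal S_\pi$.

Small perturbations keep distinct entries of $x$ distinct. Maximality therefore gives the following rule: if $y+\varepsilon v$ is admissible for all small $\varepsilon>0$, then $Pv\in\mathcal S_\pi$, and for small $\varepsilon$ the level partition of $P(y+\varepsilon v)$ is still $\pi$.

First take $v=x$. The vector $y+\varepsilon x$ is constant on cells. For $i,j$ in different cells, the perturbed numerator and denominator in (5) both have the sign of $x_i-x_j$, and their ratio tends to a number below $K$. So $y+\varepsilon x$ is admissible for small $\varepsilon$. Replacing $y$ by it, we may assume that (5) holds for all pairs in different cells. This condition is open, so for further perturbations only pairs within a cell need to be checked.

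If $v\in\mathcal S_\pi$, then $y+\varepsilon v$ is constant on cells and hence admissible. The rule gives $Pv\in\mathcal S_\pi$, so $\pi$ is balanced.

If $Pv=\lambda v$ with $\lambda>1/K$, then a pair within a cell either has $v_i=v_j$ or has perturbed ratio $1/\lambda\in(0,K)$. Again $y+\varepsilon v$ is admissible, so $v\in\mathcal S_\pi$. Thus $\pi$ refines $\pi_K$.

Scale $y$ by a positive factor so that $x,y\in(-1,1)^N$. The points $(x_i,y_i)$ have secant slopes in $[0,K)$. They can therefore be interpolated by a $C^\infty$ signal of gain less than $K$ that is constant near each $x_i$. Indeed, between consecutive values of $x$, take for $s'$ a non-negative smooth bump with the required integral and with maximum below $K$. Take $s'=0$ elsewhere.

Now $x=Ps(x)$, and the Jacobian of (1) at $x$ is $-I$. By part 1, this equilibrium is constant on the cells of $\pi_K$. Hence $\pi=\pi_K$. ∎

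The idea that a pattern which survives all perturbations must be balanced comes from the rigidity theorem for coupled cell networks [7]. That theorem allows all admissible vector fields, whereas here only one monotone scalar function may vary.

Define the *critical gain* $K_{ij}\in[0,\infty]$ as the infimum of the gains of the signals for which $i,j$ fail to synchronize from some initial state, with $\inf\emptyset=\infty$.

**Corollary 1.** For every $K>0$, we have $K_{ij}\ge K$ if and only if $i,j$ lie in the same cell of $\pi_K$. Every finite $K_{ij}$ is the reciprocal of a positive eigenvalue of $P$. If $\lambda_2>0$, then $\min_{i\ne j}K_{ij}=1/\lambda_2$.

*Proof.* The first assertion follows from the two parts of Theorem 1. The partition $\pi_K$ changes only when $1/K$ crosses an eigenvalue, and it has a single cell exactly when $\lambda_2\le1/K$. ∎

### C. Structure of the cells at large gain

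Throughout this subsection, *cell* means a cell of $\pi_K$ with $K=500\Delta$, and $\eta=1/500$. A cell is *active* if it contains an edge. Two distinct cells are *adjacent* if an edge joins them. By (4), every agent of either cell then has a neighbor in the other. The cells are *completely joined* if all edges between them are present.

The equilibrium $x=Ps(x)$ of Theorem 1 takes different values on different cells, while $s(x)$ is constant on each cell. This gives two facts.

**(F1)** Twins lie in the same cell.

**(F2)** Distinct cells have distinct rows in the matrix $(p_{CC'})$.

With $Q$ as above, put $M=-AQ=-DPQ$. When there is one cell, $-M$ is the modularity matrix, whose sign is studied in [13]. The matrix $M$ is symmetric, and

$$M_{iz}=\frac{d_i(C')\,d_z}{\operatorname{vol}(C')}-a_{iz}\qquad\text{for } z\text{ in the cell } C'. \tag{6}$$

By (4), each block of $M+A$ indexed by a pair of cells is non-negative and has rank at most one. Moreover,

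$$u^\top Mu=-\langle Qu,PQu\rangle\ge-\langle u,u\rangle/K\ge-\eta|u|^2. \tag{7}$$

The Cauchy–Schwarz inequality for $M+\eta I$ then gives

$$(Mu)_z^2\le\big(u^\top Mu+\eta|u|^2\big)(M_{zz}+\eta)\qquad\text{if } u_z=0. \tag{8}$$

Call $u$ *transverse* if $\sum_{i\in C}d_iu_i=0$ for every cell $C$. In that case $Mu=-Au$.

**Lemma 1.** Two non-adjacent agents of an active cell are twins.

*Proof.* Let $C$ be active. We begin with the classical forbidden-subgraph argument for Smith's theorem [6]. By (6) and (7), the block of $A$ on $C$ is at most $\eta I$ plus a matrix of rank one, in the semidefinite order. Every induced subgraph of $C$ therefore has second largest eigenvalue at most $\eta$.

Suppose that an agent of $C$ is adjacent to neither end of an edge in $C$. By (4), it has a neighbor in $C$. These four agents induce two disjoint edges, a path, or a triangle with a pendant edge. The second eigenvalues of these graphs are $1$, $0.618\ldots$ and $0.311\ldots$, a contradiction. So non-adjacency is an equivalence relation on $C$.

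Distinct non-adjacent $i,j\in C$ thus have the same neighbors in $C$. By (4), $d_i=d_j$, and so $d_i(C')=d_j(C')$ for every cell $C'$. If $i,j$ are not twins, some cell $C'\ne C$ contains agents $k\in\mathcal N_i\setminus\mathcal N_j$ and $l\in\mathcal N_j\setminus\mathcal N_i$. With $\beta=d_l/(d_k+d_l)$, the vector

$$u=\mathbf e_i-\mathbf e_j+\beta\mathbf e_k-(1-\beta)\mathbf e_l$$

is transverse. It satisfies $|u|^2\le3$ and $u^\top Au=2-2\beta(1-\beta)a_{kl}\ge3/2$. This contradicts (7). ∎

If there is only one cell, Lemma 1 shows that $\mathcal G$ is complete multipartite. **For the rest of this subsection, assume that $\mathcal G$ is not complete multipartite**, so that there are at least two cells.

In an active cell $C$, Lemma 1 and (F1) give $d_i(C)=|C|-|[i]|$. By (4), a larger twin class therefore means a smaller degree. The next lemma rules out very large twin classes, which makes (8) effective.

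**Lemma 2.** Every agent $z$ satisfies $M_{zz}<7/2$. Any two agents $i,j$ of an active cell satisfy $d_i/d_j<7/2$.

*Proof.* In an inactive cell, $M_{zz}=0$. Let $j$ belong to an active cell $C$, and put $\nu=|[j]|/|C|$ and $\Sigma=\sum_{z\in C}d_z(C)$. Then

$$\frac{d_j}{\operatorname{vol}(C)}=\frac{(1-\nu)|C|}{\Sigma},\qquad 2\nu(1-\nu)|C|^2\le\Sigma\le(1-\nu^2)|C|^2. \tag{9}$$

Hence $M_{jj}=d_j(C)^2/\Sigma$, and

$$\frac{1-\nu}{1+\nu}\le M_{jj}\le\frac{1-\nu}{2\nu}. \tag{10}$$

Call an agent $j$ of an active cell *dominant* if $M_{jj}\le1/5$. If no agent is dominant, (10) gives $\nu<5/7$ for every twin class in an active cell $C$. Then $2|C|/7<d_z(C)<|C|$ for all $z\in C$, and both claims follow.

Suppose, then, that $j\in C$ is dominant. By (10), $\nu\ge2/3$, so the dominant agents of $C$ form the single twin class $[j]$. We show that dominance spreads to each adjacent cell $C'$.

Take $l\in C'\cap\mathcal N_j$. By (6) and (9),

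$$M_{lj}\le\frac1{2\nu}-1\le-\frac14.$$

If $C'$ were inactive, (8) with $u=\mathbf e_l$ and $z=j$ would give $1/16\le\eta(1/5+\eta)$, which is false. So $C'$ is active.

Agents of $C\setminus[j]$ have larger degree than $j$, and hence more neighbors in $C'$. Thus $j$ has a non-neighbor $k\in C'$. For any such $k$,

$$\frac{d_k(C')}{d_l(C')}=\frac{d_k(C)}{d_l(C)}\le\frac{1-\nu}{\nu}\le\frac12 ,$$

so $|[k]|>|C'|/2$. Only one twin class can be this large, and therefore $\mathcal N_j\cap C'=C'\setminus[k]$. Each agent of $C\setminus[j]$ has more neighbors in $C'$ than $j$ has, so it is adjacent to $k$.

It follows that $j$ and $k$ have the same neighbors in $C\cup C'$. By (6), $M_{jk}=M_{kk}$ and $M_{kj}=M_{jj}$. Since $M$ is symmetric, $M_{kk}=M_{jj}$ and $k$ is dominant.

By connectedness, every cell $C$ has a dominant twin class $Z_C$, and all dominant agents have the same diagonal entry $\tau$. The entries of $M$ on $Z_C\times Z_{C'}$ equal $\tau$ if the two cells are equal or adjacent, and they are zero otherwise. Also, (10) gives

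$$\tau\ge\frac{|C|-|Z_C|}{|C|+|Z_C|}\ge\frac1{3|Z_C|}.$$

If all cells are mutually adjacent, every dominant agent is adjacent to exactly the non-dominant agents. This contradicts (F1).

Otherwise there are distinct cells $C_1,C_2,C_3$ such that $C_2$ is adjacent to the other two, while $C_1$ and $C_3$ are not adjacent. The vector

$$u=\sum_{a=1}^3(-1)^a\,\frac{\mathbf 1_{Z_{C_a}}}{|Z_{C_a}|}$$

satisfies $u^\top Mu=3\tau-4\tau=-\tau$ and $|u|^2\le9\tau$. This contradicts (7). ∎

**Lemma 3.** An inactive cell is completely joined to each adjacent cell. In particular, its agents are twins.

*Proof.* Let $C$ be inactive and adjacent to $C'$. For $i\in C$ and $z\in C'$, (8) and Lemma 2 give $|M_{iz}|\le\sqrt{\eta(7/2+\eta)}<1/3$.

Suppose that $a_{iz}=0$. Choose $z'\in C'\cap\mathcal N_i$ and $i'\in C\cap\mathcal N_z$. The matrix $R=M+A$ then satisfies

$$R_{iz'}R_{i'z}>\tfrac49>R_{iz}R_{i'z'}.$$

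This is impossible, because its block on $C\times C'$ has rank at most one. ∎

The next lemma produces the identity that defines a mirror pair.

**Lemma 4.** Let $C\ne C'$ be cells and let $i,j\in C$. Suppose that $C'$ contains agents $k\in\mathcal N_i\setminus\mathcal N_j$ and $l\in\mathcal N_j\setminus\mathcal N_i$. Then $d_i=d_j$ and

$$A(\mathbf e_i-\mathbf e_j)=A(\mathbf e_l-\mathbf e_k). \tag{11}$$

*Proof.* Neither $i,j$ nor $k,l$ are twins. By Lemmas 3 and 1, both cells are active and both pairs are edges. The four agents therefore induce a complete bipartite graph with sides $\{i,l\}$ and $\{j,k\}$.

Put $\alpha=d_j/(d_i+d_j)$, $\beta=d_l/(d_k+d_l)$ and $\theta=\alpha+\beta-1$. The vector

$$u=\alpha\mathbf e_i-(1-\alpha)\mathbf e_j+\beta\mathbf e_k-(1-\beta)\mathbf e_l$$

is transverse, with $|u|^2\le2$ and

$$u^\top Mu=-2(u_i+u_l)(u_j+u_k)=-2\theta^2.$$

By (7), $|\theta|\le\sqrt\eta$. For any agent $z$ other than these four,

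$$(Au)_z=\alpha(a_{zi}-a_{zl})-(1-\alpha)(a_{zj}-a_{zk})+\theta(a_{zk}+a_{zl}).$$

Hence (8) and Lemma 2 give

$$\big|\alpha(a_{zi}-a_{zl})-(1-\alpha)(a_{zj}-a_{zk})\big|\le\sqrt{2\eta(7/2+\eta)}+2\sqrt\eta<0.21 .$$

The differences $a_{zi}-a_{zl}$ and $a_{zj}-a_{zk}$ lie in $\{-1,0,1\}$. If they were unequal, the left side would be at least $\min(\alpha,1-\alpha)$, which exceeds $2/9$ by Lemma 2. So they are equal. For $z\in\{i,j,k,l\}$, both differences vanish. This proves (11).

Summing the entries of (11) over a cell $E$ gives

$$(d_i-d_j)\,p_{CE}=(d_l-d_k)\,p_{C'E}.$$

Summing over all agents gives $d_i-d_j=d_l-d_k$. By (F2), this common value is zero. ∎

**Lemma 5.** Agents in the same cell have the same degree.

*Proof.* Let $\rho(C)=\max_{z\in C}|[z]|/|C|$. Suppose that some cell has unequal degrees, and choose such a cell $C$ with $\rho(C)$ minimal. Let $C'$ be adjacent to $C$. By (4), the two cells are not completely joined. By Lemma 3, both are active.

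Take $k$ in a largest twin class of $C'$. Among the agents of $C'$, it has the smallest degree and hence the fewest neighbors in $C$. So it has both a neighbor $i$ and a non-neighbor $j$ in $C$. Since the degrees in $C$ are not all equal, we can choose them with $d_i\ne d_j$.

By Lemma 4, $\mathcal N_j\cap C'\subset\mathcal N_i$. Also $[k]\subset\mathcal N_i\setminus\mathcal N_j$. Using (4), we obtain

$$\rho(C')\le\frac{d_i(C')-d_j(C')}{d_i(C')}=\frac{d_i(C)-d_j(C)}{d_i(C)}=\frac{|[j]|-|[i]|}{|C|-|[i]|}<\frac{|[j]|}{|C|}\le\rho(C). \tag{12}$$

By minimality, the degrees in $C'$ are equal. Thus $C'$ consists of $m=1/\rho(C')$ twin classes of equal size. Agent $j$ is adjacent to $r$ of these classes, with $1\le r\le m-1$.

Take any $l\in C'\cap\mathcal N_j$ and $k'\in C'\setminus\mathcal N_j$. Since $d_l(C)=d_{k'}(C)$, some $i'\in C$ is adjacent to $k'$ and not to $l$. Apply Lemma 4 to $i',j,k',l$. It gives $d_{i'}=d_j$, and hence $|[i']|=|[j]|$. By (11), the set $\mathcal N_{i'}\cap C'$ is obtained from $\mathcal N_j\cap C'$ by removing $[l]$ and adding $[k']$.

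Different choices of $([l],[k'])$ therefore give different classes $[i']$, all distinct from $[j]$. So $C$ contains at least $1+r(m-r)\ge m$ twin classes of size $|[j]|$. Thus $|[j]|/|C|\le1/m=\rho(C')$, which contradicts (12). ∎

**Proposition 2.** If $\mathcal G$ is not complete multipartite, any two distinct agents in the same cell of $\pi_{500\Delta}$ are twins or form a mirror pair.

*Proof.* Suppose that $i,j\in C$ are not twins. By Lemmas 3 and 1, they are adjacent. Put $X=\mathcal N_j\setminus\mathcal N_i$ and $Y=\mathcal N_i\setminus\mathcal N_j$, so that

$$A(\mathbf e_i-\mathbf e_j)=\mathbf 1_Y-\mathbf 1_X,\qquad X\cap C=[i],\qquad Y\cap C=[j].$$

By Lemma 5 and (4), $|X\cap E|=|Y\cap E|$ for every cell $E$. Choose a bijection $\sigma:X\to Y$ that preserves cells and sends $i$ to $j$. For $l\in X\cap C$, identity (2) holds because $l\in[i]$ and $\sigma(l)\in[j]$. For $l\in X\setminus C$, it follows from Lemma 4 with $k=\sigma(l)$. ∎

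### D. Synchronization for every signal

We can now answer the question of Section II.

**Theorem 2.** Let $\mathcal G$ be a connected simple undirected graph and let $i\ne j$. The following are equivalent.

1. Agents $i,j$ synchronize for every signal and every initial state in $\mathcal X$.
2. For every $C^\infty$ signal of gain less than $500\Delta$, they synchronize from almost every initial state in $\mathcal X$.
3. They are twins, they form a mirror pair, or $\mathcal G$ is complete multipartite.
4. For every signal and every initial state in $\mathcal X$, one has $|x_i(t)-x_j(t)|\le4N^2e^{-t}$ for all $t\ge0$.

Moreover, there is a $C^\infty$ signal of gain less than $500\Delta$ with a locally exponentially stable equilibrium $x^*$ such that $x_i^*\ne x_j^*$ for all pairs that violate condition 3.

*Proof.* Proposition 1 with $y=s(x)$ gives $3\Rightarrow4$, and the implications $4\Rightarrow1\Rightarrow2$ are immediate.

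Take the signal and the equilibrium $x^*$ given by Theorem 1 for $K=500\Delta$. By Proposition 2, two agents that violate condition 3 lie in different cells, so $x_i^*\ne x_j^*$. The basin of attraction of $x^*$ contains a non-empty open set, so condition 2 fails. This proves $2\Rightarrow3$ and the last assertion. ∎

In particular, every critical gain is either smaller than $500\Delta$ or infinite. A mirror pair with $|X|\ge2$ requires an induced four-cycle, so we also obtain a converse to [1, Prop. 5].

**Corollary 2.** Suppose that $\mathcal G$ is not complete multipartite and has no induced four-cycle. Then distinct agents $i,j$ synchronize for every signal and every initial state if and only if $\mathcal N_i\setminus\{j\}=\mathcal N_j\setminus\{i\}$.

**Remark 3 (the order $\Delta$ is optimal).** Delete two edges with a common endpoint from the complete graph on $N\ge4$ agents. The resulting graph is not complete multipartite. It has $\Delta=N-1$ and minimum degree $\Delta-2$. The deleted path has smallest eigenvalue $-\sqrt2$, so every $v$ with $\sum_kv_k=0$ satisfies

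$$v^\top Av\le(\sqrt2-1)|v|^2\le\frac{\sqrt2-1}{\Delta-2}\,v^\top Dv.$$

By the Courant–Fischer theorem and Corollary 1, every critical gain is at least $(1+\sqrt2)(\Delta-2)$. Two agents of different degrees are neither twins nor a mirror pair, so their critical gain is finite.

**Remark 4 (agreement of eigenvectors is not sufficient).** Take the complete bipartite graph with sides $\{1,2,3\}$ and $\{4,5,6\}$. For each of the four edges between $\{2,3\}$ and $\{5,6\}$, add an agent adjacent to its two ends. Let $Pv=\lambda v$ and put $g=v_1+v_2+v_3-v_4-v_5-v_6$. Then

$$3\lambda(v_1-v_4)=-g,\qquad5\lambda(v_2+v_3-v_5-v_6)=-2g,$$

so $\lambda g=-11g/15$. If $\lambda>0$, it follows that $g=0$ and $v_1=v_4$. Hence no unstable linear mode at a synchronized equilibrium separates agents 1 and 4.

However, the graph is not complete multipartite, and agents 1 and 4 are not twins. They are not a mirror pair either, because the added neighbors of agent 2 differ from those of both 5 and 6. By Theorem 2, some signal keeps them apart at a stable equilibrium. The requirement of balance in Definition 2 therefore cannot be dropped.

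## IV. CONCLUSIONS AND FUTURE WORK

On a connected simple undirected graph, the agreements that survive every monotone signal come from twins, mirror pairs and complete multipartite structure. They form at a rate independent of the signal, and one signal of gain $O(\Delta)$ destroys all the others at a stable equilibrium. Under a prescribed strict bound $K$ on the gain, the guaranteed agreements are given by the cells of $\pi_K$.

We have not optimized the constant $500$, and Remark 3 shows that it cannot be lowered below $1+\sqrt2$. Our separating signals have flat steps, so narrower classes, such as the functions $\tanh(Kx)$, may guarantee more agreements. The proofs also use the symmetry of $A$, and they leave the corresponding question for directed graphs open.
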